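\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\ii}{{\rm\bf i}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\Loop}{${\tt P}$}

\title{Termination of Linear Programs with Semi-algebraic Constraints
by Exit Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Xia and Zhang decided termination over the reals for loops with a linear
update and polynomial conditions, assuming that certain oscillating
coefficients have nonzero minima. We attach to every loop with a linear
update $A$ and a semi-algebraic condition a computable {\em exit exponent}
$\sigma$. The loop is nonterminating if $\sigma>1$, and terminating if
$\sigma\le\kappa$, where $\kappa>0$ is computable from $A$. Exponents in
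$(\kappa,1]$ are left undecided. The assumption of Xia and Zhang forces
$\sigma\in\{0,\infty\}$, so their theorem is a special case. No assumption on
the condition is needed when $A$ is {\em tame}, a class containing all
diagonalizable matrices and all matrices of size at most three. We prove that
the tame matrices are exactly those for which termination always depends
semi-algebraically on the parameters of the condition. For invertible updates
that are tame or have at most one independent rotation angle, and hence for
all invertible updates in at most five variables, we also decide whether the
loop terminates on almost every input.
\end{abstract}

\section{Introduction}

A proof that a program is totally correct has to show that its loops stop. No
algorithm does this for all loops, so one looks for large classes in which the
question can be decided. For loops with linear conditions and linear updates,
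this was achieved by Tiwari \cite{Tiw} over the reals, by Braverman \cite{Bra}
over the rationals and for homogeneous loops over the integers, and by
Hosseini, Ouaknine and Worrell \cite{HOW} over the integers in general.

This paper concerns the loop
\[{\tt P:}\qquad {\bf while}\quad (X\in S)\quad \{X:=AX\},\]
where $X$ ranges over $\RR^N$, $A$ is an $N\times N$ rational matrix, and $S$
is semi-algebraic, that is, defined by a Boolean combination of polynomial
inequalities with real algebraic coefficients. Xia and Zhang \cite{XZ} studied
the case where $S$ is a conjunction of strict inequalities. They expand each
constraint along the orbit in terms $n^lr^n$, whose coefficients oscillate
with $n$. Their algorithm is complete under the assumption that, for every
input, each coefficient that does oscillate has a nonzero minimum. They
conjectured that the problem is undecidable without this assumption.

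Two other classes were later shown to be decidable. Frohn, Hark and Giesl
\cite{FHG} allow any $S$ and, for linear updates, require real eigenvalues.
Neumann, Ouaknine and Worrell \cite{NOW} allow any $A$ and require $S$ to be
compact; the complexity of that case is determined in \cite{DC}. These results
do not cover a loop that combines an irrational rotation, a noncompact
condition and a zero minimum. Such loops exist already with three variables
and a diagonalizable update (Example \ref{ex:one}).

Our approach is to measure the set of rotation phases at which the loop
condition fails at time $n$. This measure decays like a power $n^{-s}$ or
exponentially fast ($s=\infty$). The {\em exit exponent} $\sigma$ is the
largest $s$ over all inputs. To state the results, let $d$ be the rank of the
multiplicative group generated by the numbers $\lambda/|\lambda|$, where
$\lambda$ runs over the nonzero eigenvalues of $A$. We call $A$ {\em tame} if
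$d=0$ or if all Jordan blocks with nonzero eigenvalue have size one, and
{\em wild} otherwise.

First, we compute $\sigma$ for every loop \Loop. We prove that \Loop\ is
nonterminating if $\sigma>1$ and terminating if $\sigma\le\kappa$, where
$\kappa>0$ is computable from $A$ and equals $3/4$ when $d\le1$
(Theorem \ref{th:main}). This contains the three decidability results above
for linear updates. Second, we deduce that termination is decidable for all
tame $A$ and all $S$ (Theorem \ref{th:tame}). Third, if $A$ is invertible and
either $A$ is tame or $d=1$, we decide whether \Loop\ terminates on almost
every input, whatever the value of $\sigma$ (Theorem \ref{th:ae}). Finally, we
show that termination reduces to a semi-algebraic condition on the parameters
of $S$, for every family of sets $S$, if and only if $A$ is tame
(Theorem \ref{th:wild}). We do not decide termination on all inputs when
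$\kappa<\sigma\le1$, and we make no claim about the conjecture in \cite{XZ}.

Several ingredients come from earlier work. The passage to a torus of phases
is used in \cite{XZ}. Splitting $A$ into a rotation and a scaling, and
treating the scaling by o-minimality, is the decomposition method described by
Karimov \cite{Kar}. Kelmendi \cite{Kel} uses measure on the torus to find the
frequency with which one orbit visits a set. For one algebraic input and a
diagonalizable matrix, zero minima are handled in \cite{OW,AKK} by lower
bounds on sums of $S$-units. We instead vary the phase of the input and use
the Borel--Cantelli lemma, which also works in the presence of Jordan blocks.
Lemma \ref{le:34} adapts the tangent argument of Bambah and Chowla \cite{BC},
and Lemma \ref{le:ae} extends a theorem of Kim \cite{Kim} to certain moving
targets.

Section 2 defines the exit exponent. Section 3 states the algorithm, explains
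its steps in separate subsections, and ends with the proof of correctness.
Section 4 treats termination on almost every input, Section 5 treats wild
matrices, and Section 6 concludes.

\section{The Exit Exponent of ${\tt P}$}\label{sec:exp}

\begin{definition}
\Loop\ {\em terminates on} $X\in\RR^N$ if $A^nX\notin S$ for some $n\ge0$. It
is {\em terminating} if it terminates on every $X\in\RR^N$, and
{\em nonterminating} otherwise.
\end{definition}

We write $e(\theta)=\exp(2\pi\ii\theta)$, and $\|\theta\|$ for the distance
from $\theta\in\RR$ to $\ZZ$. The torus $\TT^d=\RR^d/\ZZ^d$ carries the
sup-metric and the Haar probability measure; $\TT^0$ is a single point. The
notation $f\asymp g$ means that $f/g$ lies between two positive constants. We
use freely the standard facts on semi-algebraic sets \cite{BPR,vdD}: effective
quantifier elimination, cylindrical decomposition, semi-algebraic choice, and
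the uniform bound on the number of connected components in a semi-algebraic
family. Arbitrary real constants enter formulas as parameters.

We first separate the rotations in $A$ from the rest. The matrix $A$ is
invertible on the invariant subspace $V=A^N\RR^N$. Let $\Gamma$ be the group
generated by the $\lambda/|\lambda|$, and let $M$ be the order of its torsion
subgroup. A basis of the multiplicative relations among given algebraic
numbers is computable \cite{Mas}. So we can compute $M$, a basis
$e(\alpha_1),\ldots,e(\alpha_d)$ of the free abelian group
$\{g^M:g\in\Gamma\}$, and the vectors $k_\lambda\in\ZZ^d$ with
\[(\lambda/|\lambda|)^M=e(k_\lambda\cdot\alpha),\qquad
\alpha=(\alpha_1,\ldots,\alpha_d).\]
The numbers $1,\alpha_1,\ldots,\alpha_d$ are linearly independent over $\QQ$,
and $k_{\bar\lambda}=-k_\lambda$.

For $\theta\in\TT^d$, let $R(\theta)$ act on the generalized
$\lambda$-eigenspace as the scalar $e(k_\lambda\cdot\theta)$. Since
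$k_{\bar\lambda}=-k_\lambda$, this is a real linear map of $V$. It commutes
with $A$. On $V$ we have $A^M=R(\alpha)H$, where $H$ commutes with all
$R(\theta)$ and has the positive eigenvalues $|\lambda|^M$. Call these
$r_1,\ldots,r_\nu$. The Jordan form gives computable real algebraic matrices
$H_{il}$ with
\begin{equation}\label{eq:H}
H^t=\sum_{i,l}t^lr_i^{\,t}H_{il}
\end{equation}
for all integers $t\ge0$. We use (\ref{eq:H}) as the definition of $H^t$ for
real $t>0$. If $A$ is diagonalizable on $V$, only $l=0$ occurs. Put
\begin{align*}
S'&=\{X\in V: A^jX\in S\text{ for }0\le j<M\},\\
W&=\{X\in V: A^{Mn}X\in S'\text{ for all large }n\}.
\end{align*}
Every orbit enters $V$, and every tail of an orbit is an orbit. Hence
{\em \Loop\ is nonterminating if and only if $W\neq\emptyset$}.

\begin{definition}
For $X\in V$, the {\em exit set} at time $t$ is
\[E(X,t)=\{\theta\in\TT^d: R(\theta)H^tX\notin S'\}.\]
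Let $m(X,t)$ be its measure. With the convention $-\log0=\infty$, the
{\em exit exponents} of $X$ and of \Loop\ are
\[s(X)=\lim_{t\to\infty}\frac{-\log m(X,t)}{\log t},\qquad
\sigma=\max_{X\in V}s(X).\]
\end{definition}

Lemma \ref{le:exp} will show that the limit and the maximum exist. The
definitions give $s(R(\theta)X)=s(X)$ and
\begin{equation}\label{eq:hit}
A^{Mn}R(\theta)X\notin S'\iff \theta+n\alpha\in E(X,n).
\end{equation}

\begin{example}\label{ex:one}
Let $z=x_1+\ii x_2$ and $\omega=(3+4\ii)/5$, which is not a root of unity. For
positive integers $k,l$, consider the loops
\begin{align*}
{\tt Q_0:}\quad&{\bf while}\ (x_3>0\wedge x_1^2>x_3)\quad
\{z:=\omega z;\ x_3:=x_3/2\},\\
{\tt Q}_{k,l}{\tt :}\quad&{\bf while}\ (x_3>0\wedge x_4>0\wedge
x_3^kx_1^{2l}>1)\quad\{z:=\omega z;\ x_3:=x_3+x_4\}.
\end{align*}
In both, $M=d=1$. For $z\ne0$ and $x_4>0$, the leading coefficient of the last
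constraint is a positive multiple of an even power of a cosine. Its minimum is
zero, so the assumption of \cite{XZ} fails. For ${\tt Q_0}$ we have
$m(X,t)\asymp2^{-t/2}$ when $z\neq0$ and $x_3>0$, so $\sigma=\infty$. For
${\tt Q}_{k,l}$ we have $m(X,t)\asymp t^{-k/(2l)}$ when $z\ne0$ and $x_4>0$,
and $m(X,t)=1$ otherwise. So $\sigma=k/(2l)$.
\end{example}

\section{Algorithm for Termination of ${\tt P}$ over $\RR$}

By (\ref{eq:hit}), we have to find out whether an orbit of the rotation by
$\alpha$ can avoid the sets $E(X,n)$. If their measures are summable, almost
every orbit eventually avoids them. If their measures decay slowly, the sets
contain a large ball which moves slowly, and no orbit avoids it.

\subsection{Main Algorithm}

\noindent\textbf{Algorithm}~~\texttt{ExitExponent}
\begin{description}
\item[Step 0] Compute $V$, $M$, $d$, $R$, $H$ and $S'$ as in Section
\ref{sec:exp}.
\item[Step 1] Compute the partition of $V$ into the finitely many level sets
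of $s$, and from it $\sigma$ (Lemma \ref{le:exp}).
\item[Step 2] If $d\le1$, set $\kappa=3/4$. Otherwise compute the integer $K$
of Lemma \ref{le:dense} and set $\kappa=1/(K+2)$.
\item[Step 3] Return ``nonterminating'' if $\sigma>1$, ``terminating'' if
$\sigma\le\kappa$, and ``unknown'' otherwise.
\end{description}

\subsection{Compute the Exit Exponent}

Put $\tau(t)=(t,r_1^t,\ldots,r_\nu^t)$, and let $Y=(y_0,\ldots,y_\nu)$ be
variables for its coordinates. Part 1 of the next lemma is known; see
\cite{FHG} and \cite[Lemma 11]{Kar}.

\begin{lemma}\label{le:asym}
\begin{enumerate}
\item Let $\psi(X,Y)$ be a first-order formula over the real field. For each
$X$, the truth value of $\psi(X,\tau(t))$ is constant for large $t$. The set
of $X$ for which it is eventually true is semi-algebraic and computable.
\item Given a semi-algebraic function $F(X,Y)$, one can compute a finite set
$\Sigma\subset\QQ_{\ge0}$ with the following property. For each $X$ such that
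$f(t)=F(X,\tau(t))$ is bounded as $t\to\infty$, either $f(t)=O(e^{-ct})$ for
some $c>0$, or $f(t)\sim at^{-b}$ with $a\ne0$ and $b\in\Sigma$. If $F$ does
not depend on $y_0$, one can take $\Sigma=\{0\}$.
\item If $f(t)\sim at^{-b}$ in part 2 and $b>0$, then $f$ is eventually $C^2$,
and
\[f'(t)\sim-abt^{-b-1},\qquad f''(t)\sim ab(b+1)t^{-b-2}.\]
\end{enumerate}
\end{lemma}

\begin{proof}
1. Eliminate the quantifiers. Each polynomial in the result becomes a finite
sum $\sum c_{rl}(X)t^lr^t$ with algebraic $r>0$. Order the pairs $(r,l)$
lexicographically. The eventual sign of the sum is the sign of the nonzero
coefficient with the largest pair, or zero if there is none. This is a
computable semi-algebraic condition on $X$.

2. Define the graph $v=F(X,Y)$ by a quantifier-free formula whose polynomials
have degree at most $D\ge1$. Fix $X$. For each $t$, one of these polynomials,
evaluated at $(X,\tau(t))$, is a nonzero polynomial in $v$ with the root
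$f(t)$. Otherwise the formula would hold for all $v$ near $f(t)$. By part 1,
the same polynomial serves for all large $t$. Thus
\[\sum_{i=0}^Da_i(t)f(t)^i=0,\]
where the $a_i$ are not all zero, and each nonzero $a_i$ is asymptotic to some
$ct^lr^t$ with $c\ne0$ and $0\le l\le D$.

By part 1, the sign of $f$ is eventually constant, and we may suppose that it
is not zero. The two terms of largest modulus in the sum then have a ratio of
modulus in $[1/D,D]$. Again by part 1, one pair of indices $i<j$ has this
property for all large $t$. The ratio of these two terms converges, because
its comparison with any real constant is eventually constant. Its limit is not
zero. Therefore $f(t)^{j-i}\sim ct^lr^t$ for some $c\neq0$, $r>0$ and integer
$l$ with $|l|\le D$. As $f$ is bounded, either $r<1$, or $r=1$ and $l\le0$. So
we can take $\Sigma=\{l/j:0\le l\le D,\ 1\le j\le D\}$. If $F$ does not depend
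on $y_0$, choose the formula without $y_0$; then $l=0$ throughout.

3. The function $f$ is definable in the real exponential field, which is
o-minimal \cite{Wil}. Hence $f$ is eventually $C^2$, and the definable
functions $f'(t)/(t^{-b})'$ and $f''(t)/(t^{-b})''$ have limits in
$[-\infty,\infty]$ \cite{vdD}. Two applications of l'H\^opital's rule show
that both limits equal $a$. \qed
\end{proof}

The volume of a semi-algebraic set need not be a semi-algebraic function of
its parameters. The next lemma replaces it by a function which is
semi-algebraic and has the same exponent.

\begin{lemma}\label{le:vol}
Let $Z_y\subseteq(-1,1)^d$ be a semi-algebraic family with parameter $y$. One
can compute a semi-algebraic function $v(y)\ge0$ such that, for each
$p\in(0,1)$, there is a constant $C_p$ with
\[v(y)\le\vol Z_y\le C_p\,v(y)^p\quad\text{for all }y.\]
\end{lemma}

\begin{proof}
Let $v_d(y,u_1,\ldots,u_d)$ be the indicator function of $Z_y$. For
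$j=d,\ldots,1$ define
\[v_{j-1}(y,u_1,\ldots,u_{j-1})=
\sup_{\xi>0}\ \xi\cdot\len\{u_j\in(-1,1):v_j(y,u_1,\ldots,u_j)>\xi\},\]
where $\len$ denotes length. In a semi-algebraic family of subsets of
$(-1,1)$, length is a computable semi-algebraic function of the parameters: on
each cell of a cylindrical decomposition it is a sum of differences of
endpoint functions. So each $v_j$ is semi-algebraic and computable, and
$0\le v_j\le2^{d-j}$. Markov's inequality gives
$v_{j-1}\le\int_{-1}^1v_j\,du_j$. In the other direction, we have Kolmogorov's
inequality
\[\int_{-1}^1v_j^p\,du_j\le\int_0^\infty p\,\xi^{p-1}
\min\Bigl(2,\frac{v_{j-1}}\xi\Bigr)d\xi
\le\Bigl(2+\frac p{1-p}\Bigr)v_{j-1}^p.\]
Since $\vol Z_y=\int v_d=\int v_d^p$, iterating the two inequalities proves
the lemma with $v=v_0$. \qed
\end{proof}

We apply this in the chart $\theta_j=\frac2\pi\arctan u_j$, with
$u\in(-1,1)^d$. The chart covers $\TT^d$ up to a null set, and
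$1/\pi\le d\theta_j/du_j\le2/\pi$. Moreover
\[e(\theta_j)=\Bigl(\frac{1+\ii u_j}{1-\ii u_j}\Bigr)^2,\]
so $R(\theta)$ is a rational function of $u$. By (\ref{eq:H}), the preimage of
$E(X,t)$ in the chart is $Z_{X,\tau(t)}$ for a computable semi-algebraic
family $Z_{X,Y}$. Its volume is within constant factors of $m(X,t)$.

\begin{lemma}\label{le:exp}
The limit $s(X)$ exists for every $X\in V$. It takes finitely many values, all
in $\QQ_{\ge0}\cup\{\infty\}$, and its level sets are semi-algebraic. The
values and the level sets are computable. If $s(X)<\infty$, then
$m(X,t)\ge ct^{-s(X)}$ for some $c>0$ and all large $t$. If $A$ is tame, then
$s(X)\in\{0,\infty\}$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{le:vol} to $Z_{X,Y}$, and Lemma \ref{le:asym} to the
resulting function $v(X,Y)$. If $v(X,\tau(t))$ is exponentially small, so is
$m(X,t)$, and $s(X)=\infty$. Otherwise $v(X,\tau(t))\sim at^{-b}$ with $a>0$
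and $b\in\Sigma$. Then $ct^{-b}\le m(X,t)=O(t^{-bp})$ for every $p\in(0,1)$,
so $s(X)=b$. Thus, for $b\in\Sigma$, we have $s(X)=b$ exactly when there is
$c>0$ such that
\[c<t^b\,v(X,\tau(t))<1/c\quad\text{for all large }t.\]
This is a computable semi-algebraic condition by Lemma \ref{le:asym}(1), with
$(X,c)$ as parameters. The remaining $X$ have $s(X)=\infty$.

If $d=0$, then $m(X,t)\in\{0,1\}$. If $A$ is diagonalizable on $V$, then
$Z_{X,Y}$ and $v$ do not depend on $y_0$, so $\Sigma=\{0\}$. In both cases
$s(X)\in\{0,\infty\}$. \qed
\end{proof}

\subsection{Find a Ball in the Exit Set}

\begin{definition}
A real function $\delta(t)$, defined for large $t$, is a {\em drift} if either
$\delta(t)=O(e^{-ct})$ for some $c>0$, or $\delta$ is eventually $C^2$ and
\[\delta(t)\sim at^{-b},\qquad\delta'(t)\sim-abt^{-b-1},\qquad
\delta''(t)\sim ab(b+1)t^{-b-2}\]
with $a\ne0$ and $b>0$. Its {\em order} is $\infty$ in the first case and $b$
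in the second.
\end{definition}

\begin{lemma}\label{le:ball}
Suppose $d\ge1$ and $s=s(X)<\infty$. There are $c\in(0,1)$,
$\gamma\in\RR^d$ and a vector $\delta(t)$ of $d$ drifts such that, for all
large $t$, the set $E(X,t)$ contains the ball with center $\gamma+\delta(t)$
and radius $ct^{-s}$.
\end{lemma}

\begin{proof}
Let $\mathbf e_1,\ldots,\mathbf e_d$ be the unit vectors. For $\rho>0$ put
\[Z^0=Z_{X,Y},\qquad Z^j=\{u:u+[0,\rho]\mathbf e_j\subseteq Z^{j-1}\}
\quad(1\le j\le d).\]
Then $u\in Z^d$ means that $u+[0,\rho]^d\subseteq Z_{X,Y}$. The sets $Z^j$
form semi-algebraic families in $(X,Y,\rho)$. So a line parallel to
$\mathbf e_j$ meets $Z^{j-1}$ in a number of intervals which is bounded
independently of the line and of $(X,Y,\rho)$. Passing to $Z^j$ removes length
at most $\rho$ from each interval. By Fubini's theorem,
$\vol Z^d\ge\vol Z^0-C\rho$ for a constant $C$.

Take $Y=\tau(t)$ and $\rho=c't^{-s}$ with $c'>0$ small. By Lemma
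\ref{le:exp}, $Z^d$ is nonempty for large $t$. Since $s$ is rational,
semi-algebraic choice gives a cube of side $\rho$ in $Z_{X,\tau(t)}$ whose
center $u(t)$ is a semi-algebraic function of $(X,c',\tau(t))$. By Lemma
\ref{le:asym}(2), each coordinate $u_j(t)$ has a limit $u_j^*$. Parts 2 and 3
of that lemma, with $u_j^*$ as a further parameter, show that $u_j(t)-u_j^*$
is a drift.

Write $\phi=\frac2\pi\arctan$, and put $\gamma_j=\phi(u_j^*)$ and
$\delta_j(t)=\phi(u_j(t))-\gamma_j$. The chain rule shows that $\delta_j$ is a
drift, because $\phi'(u_j^*)\neq0$ and, when the order is finite,
$(u_j')^2=o(u_j'')$. The image of the cube contains the ball of radius
$\rho/(2\pi)$ about $\gamma+\delta(t)$. \qed
\end{proof}

\subsection{Show That the Orbit Meets the Ball}

For general $d$ we use the following consequence of the lower bound for linear
forms in logarithms \cite{BW}, applied to logarithms of
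$e(\alpha_1),\ldots,e(\alpha_d)$ and $-1$. One can compute a positive integer
$w$ such that, for some $c>0$,
\begin{equation}\label{eq:baker}
\|k\cdot\alpha\|\ge c\,|k|^{-w}\quad\text{for all }k\in\ZZ^d\setminus\{0\}.
\end{equation}
The next lemma is a standard consequence.

\begin{lemma}\label{le:dense}
Let $d\ge1$ and $K=d(d+w+1)$. There is a constant $C$ such that, for
$0<\rho<1/2$, any $\lceil C\rho^{-K}\rceil$ consecutive terms of the sequence
$n\alpha$ meet every ball of radius $\rho$ in $\TT^d$.
\end{lemma}

\begin{proof}
The Erd\H os--Tur\'an--Koksma inequality \cite[Theorem 1.21]{DT} bounds the
discrepancy of points $\theta_1,\ldots,\theta_L\in\TT^d$, for each integer
$J\ge1$, by a constant depending on $d$ times
\[\frac1J+\sum_{0<|k|\le J}\Bigl|\frac1L\sum_{n=1}^Le(k\cdot\theta_n)\Bigr|.\]
For any translate of $L$ consecutive terms of $n\alpha$, the geometric series
and (\ref{eq:baker}) make this $O(1/J+J^{d+w}/L)$. It is $O(1/J)$ when
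$L\ge J^{d+w+1}$. Take $J$ to be about a large constant times $\rho^{-d}$.
Then the discrepancy is less than the measure of the ball. \qed
\end{proof}

For $d=1$ there is a much better bound, valid for every irrational $\alpha$.
We recall some facts on the convergents $p_k/q_k$ of $\alpha$
\cite[Chapter I]{Cas}. The errors $\epsilon_k=q_k\alpha-p_k$ alternate in sign
and decrease in modulus. They satisfy
\[\frac1{2q_{k+1}}<|\epsilon_k|<\frac1{q_{k+1}},\qquad
\|h\alpha\|\ge|\epsilon_{k-1}|\quad(0<h<q_k).\]
It follows that, for a large convergent denominator $q$ and any $\theta$, any
$q$ consecutive terms of $\theta+n\alpha$ have two properties.
\begin{description}
\item[(C1)] They come within distance $2/q$ of every point of $\TT^1$.
\item[(C2)] They are at distance more than $1/(2q)$ from each other.
\end{description}

\begin{lemma}\label{le:34}
Let $\alpha$ be irrational and let $\delta$ be a drift. For every
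$\theta\in\RR$,
\[\liminf_{n\to\infty}\ n^{3/4}\|\theta+n\alpha-\delta(n)\|=0.\]
\end{lemma}

\begin{proof}
Let $b$ be the order of $\delta$. If $b>3/4$, then $n^{3/4}\delta(n)\to0$, and
the claim follows from (C1) with $q\le n<2q$. So let $b\le3/4$. After changing
the signs of $\theta$, $\alpha$ and $\delta$ if necessary, we may assume that
$\delta'(t)>0$ for large $t$.

Take a large $k$ with $\epsilon_k>0$, and put $p=p_{k+1}+2p_k$ and
$q=q_{k+1}+2q_k$. These are coprime, because $pq_k-qp_k=\pm1$. Since
$\epsilon_k<q\alpha-p<2\epsilon_k$ and $q_{k+1}<q\le3q_{k+1}$, we have
\[\frac1{2q^2}<\alpha-\frac pq<\frac6{q^2}.\]
Choose a large real $T$ with $\delta'(T)=\alpha-p/q$. Then
$q\asymp T^{(1+b)/2}$, so $q=o(T)$ as $k\to\infty$. The function
\[g(t)=\theta+(\alpha-p/q)t-\delta(t)\]
has $g'(T)=0$. On $[T,2T]$ its second derivative has constant sign and
$|g''|\asymp1/(q^2T)$.

Let $L=C\sqrt{qT}$ for a constant $C$. Then $q=o(L)$ and $L=o(T)$, and
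$|g(T+L)-g(T)|\ge1/q$ if $C$ is large enough. Hence $g(t_0)=j/q$ for some
$t_0\in[T,T+L]$ and some integer $j$. Choose an integer $n\in[t_0,t_0+q]$ with
$pn+j\equiv0\pmod q$. Modulo $1$ we have
\[\theta+n\alpha-\delta(n)=g(n)+pn/q\equiv g(n)-g(t_0).\]
By the mean value theorem,
\[|g(n)-g(t_0)|=O\Bigl(q\cdot\frac L{q^2T}\Bigr)=O\bigl((qT)^{-1/2}\bigr)
=O\bigl(T^{-(3+b)/4}\bigr).\]
Since $n\sim T$ and $b>0$, this is $o(n^{-3/4})$. \qed
\end{proof}

\subsection{Correctness}

\begin{lemma}\label{le:point}
Let $X\in V$, and let $\kappa$ be as in Step 2.
\begin{enumerate}
\item If $s(X)>1$, then $R(\theta)X\in W$ for almost every $\theta\in\TT^d$.
\item If $s(X)\le\kappa$, then $X\notin W$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. The sets $E(X,n)-n\alpha$ have summable measures. By the Borel--Cantelli
lemma, almost every $\theta$ lies in only finitely many of them. Now use
(\ref{eq:hit}).

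2. We must show that $n\alpha\in E(X,n)$ for infinitely many $n$. Write
$s=s(X)$. If $d=0$, then $m(X,n)>0$ for large $n$ by Lemma \ref{le:exp}, so
$E(X,n)=\TT^0$. Otherwise take $c$, $\gamma$ and $\delta$ from Lemma
\ref{le:ball}. If $d=1$, apply Lemma \ref{le:34} with $\theta=-\gamma$.

Let $d\ge2$. For a large integer $T$, put $\rho=cT^{-s}/4$ and
$L=\lceil C\rho^{-K}\rceil$, with $C$ and $K$ from Lemma \ref{le:dense}. Since
$s(K+1)<1$, we have $L/T=o(\rho)$. On $[T,T+L]$ every drift varies by
$O(L/T)$, and the radius $ct^{-s}$ is at least $2\rho$. So the fixed ball with
center $\gamma+\delta(T)$ and radius $\rho$ lies in $E(X,n)$ for all
$n\in[T,T+L]$. By Lemma \ref{le:dense}, it contains $n\alpha$ for one of these
$n$. \qed
\end{proof}

\begin{theorem}\label{th:main}
For every loop \Loop, the algorithm {\tt ExitExponent} computes
$\sigma\in\QQ_{\ge0}\cup\{\infty\}$ and a rational number $\kappa>0$. The
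number $\kappa$ depends only on $A$, and equals $3/4$ if $d\le1$. The loop is
nonterminating if $\sigma>1$ and terminating if $\sigma\le\kappa$. Hence
termination is decidable for the loops with $\sigma\notin(\kappa,1]$, and
membership in this class is decidable.
\end{theorem}

\begin{proof}
The steps are effective by Section \ref{sec:exp}, Lemma \ref{le:exp} and
(\ref{eq:baker}). By Lemma \ref{le:point}, $W$ is nonempty if $\sigma>1$ and
empty if $\sigma\le\kappa$. \qed
\end{proof}

\begin{theorem}\label{th:tame}
Termination of \Loop\ over $\RR$ is decidable for all tame $A$ and all
semi-algebraic $S$. In particular, it is decidable when $A$ is diagonalizable
over $\mathbb C$, and when $N\le3$.
\end{theorem}

\begin{proof}
For tame $A$, Lemma \ref{le:exp} gives $\sigma\in\{0,\infty\}$. A wild matrix
has at least $d\ge1$ distinct pairs of conjugate nonreal eigenvalues. It also
has a Jordan block of size at least two. This block takes at least two further
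dimensions, whether its eigenvalue is real or not. So
\begin{equation}\label{eq:size}
N\ge2d+2\ge4\quad\text{for wild }A,
\end{equation}
which proves the last assertion. \qed
\end{proof}

\begin{example}\label{ex:two}
In Example \ref{ex:one}, the loop ${\tt Q_0}$ is nonterminating. The loop
${\tt Q}_{k,l}$ has a wild matrix. It is nonterminating when $k>2l$ and
terminating when $2k\le3l$.
\end{example}

\begin{remark}
The classes in \cite{XZ,FHG,NOW} all have $\sigma\in\{0,\infty\}$, so Theorem
\ref{th:main} decides them. For real eigenvalues this holds because $d=0$.

For the class in \cite{XZ}, the set $S'$ is defined by inequalities $P_j>0$.
Expand $P_j(R(\theta)H^tX)$ in the terms $t^lr^t$. The assumption of \cite{XZ}
implies that the leading coefficient, if there is one, has a nonzero minimum
as a function of $\theta$. If some expansion vanishes or some such minimum is
negative, then $E(X,t)$ eventually contains a fixed nonempty open set, and
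$s(X)=0$. Otherwise $E(X,t)$ is eventually empty, and $s(X)=\infty$.

For compact $S$, suppose that $s(X)>0$. Then $m(X,n)\to0$, so for large $n$
some $R(\theta)H^nX$ lies in $S'$. Thus $H^nX$ is bounded, and by
(\ref{eq:H}) it converges to a point $X^*=HX^*$. If some $R(\theta)X^*$ were
outside the closed set $S'$, then $E(X,n)$ would eventually contain a fixed
neighborhood of $\theta$, contrary to $m(X,n)\to0$. Hence $s(X^*)=\infty$.
\end{remark}

\section{Termination of ${\tt P}$ on Almost Every Input}

When $d=1$, the gap between $3/4$ and $1$ disappears if null sets of inputs
are ignored. The case $\delta=0$ of the following lemma is Kim's theorem
\cite{Kim}.

\begin{lemma}\label{le:ae}
Let $\alpha$ be irrational and let $\delta$ be a drift. For almost every
$\theta\in\TT^1$,
\[\Phi(\theta):=\liminf_{n\to\infty}\ n\|\theta+n\alpha-\delta(n)\|=0.\]
\end{lemma}

\begin{proof}
Put $g(n)=n\alpha-\delta(n)$. For an integer $T$, call a pair of integers
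$(n,n+h)$ {\em close} if $T\le n<n+h\le2T$ and
\begin{equation}\label{eq:close}
\|g(n+h)-g(n)\|\le1/T.
\end{equation}
We first show that there are only $O(T)$ close pairs along some sequence
$T\to\infty$. Let $b$ be the order of $\delta$, and let $q$ be a large
convergent denominator of $\alpha$.

If $b\ge1$, take $T=q$. Then (\ref{eq:close}) implies $\|h\alpha\|=O(1/q)$. By
(C2), this holds for only $O(1)$ values $h\le q$. So there are $O(T)$ close
pairs.

If $b<1$, take $T=\lceil q^{2/(1+b)}\rceil$. Then $q=o(T)$ and $T\le q^2$. On
$[T,2T]$ we have $|\delta'|\asymp1/q^2$ and $|\delta''|\asymp1/(q^2T)$, and
$\delta''$ has constant sign. For a close pair,
\[\|h\alpha\|\le1/T+O(h/q^2).\]
If $h<q$, the left side exceeds $1/(2q)$, while $1/T=o(1/q)$. Hence every
close pair has $h\ge c_1q$ for a constant $c_1>0$, and consequently
$\|h\alpha\|=O(h/q^2)$.

Fix $h$. On $[T,2T-h]$, the function $t\mapsto\delta(t+h)-\delta(t)$ is
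monotone, its values are $o(1)$, and its derivative has modulus
$\asymp h/(q^2T)$. So (\ref{eq:close}) holds for $O(1+q^2/h)=O(q^2/h)$ values
of $n$.

Now let $c_1q\le J\le T$. The interval $[J,2J]$ is covered by $O(J/q)$ blocks
of $q$ consecutive integers. By (C2), each block contains $O(J/q)$ values of
$h$ with $\|h\alpha\|=O(J/q^2)$. The number of close pairs with $h\in[J,2J]$
is therefore
\[O\bigl((J/q)^2\cdot q^2/J\bigr)=O(J).\]
Summing over $J=c_1q,\,2c_1q,\,4c_1q,\ldots$ up to $T$ gives $O(T)$, as
claimed.

Fix $0<\varepsilon<1/2$. For $T$ as above and $T\le n\le2T$, let $I_n$ be the
arc with center $-g(n)$ and radius $\varepsilon/T$. Two different arcs can
meet only if their indices form a close pair. Hence
$\sum_n\len I_n\ge2\varepsilon$ and
$\sum_{n,n'}\len(I_n\cap I_{n'})=O(\varepsilon)$. By the Cauchy--Schwarz
inequality, $\bigcup_nI_n$ has measure at least $c_2\varepsilon$, where
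$c_2>0$ does not depend on $T$. The points lying in this union for infinitely
many $T$ thus form a set of positive measure, and they satisfy
$\Phi\le2\varepsilon$.

Finally, $n(\delta(n+1)-\delta(n))\to0$, so
$\Phi(\theta+\alpha)=\Phi(\theta)$. An irrational rotation is ergodic, so
$\Phi\le2\varepsilon$ almost everywhere. Let $\varepsilon\to0$. \qed
\end{proof}

\begin{theorem}\label{th:ae}
Suppose that $A$ is invertible, and that $A$ is tame or $d=1$. This includes
every invertible $A$ with $N\le5$. Then the set of $X$ with $A^nX\in S$ for
all large $n$ differs by a Lebesgue null set from the computable
semi-algebraic set $G=\{X:s(X)>1\}$. For such $A$ and all semi-algebraic $S$,
it is decidable whether \Loop\ terminates on almost every input.
\end{theorem}

\begin{proof}
The assertion about $N\le5$ follows from (\ref{eq:size}). Since $A$ is
invertible, $V=\RR^N$ and the set in question is $W$. Fix $X$. If $s(X)>1$,
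then $R(\theta)X\in W$ for almost every $\theta$, by Lemma \ref{le:point}. If
$s(X)\le1$, then $R(\theta)X\notin W$ for almost every $\theta$. For tame $A$
this follows from Lemmas \ref{le:exp} and \ref{le:point}, since
$s(R(\theta)X)=s(X)=0$. For $d=1$ it follows from Lemmas \ref{le:ball} and
\ref{le:ae} together with (\ref{eq:hit}).

Let $\Delta$ be the symmetric difference of the Borel sets $W$ and $G$. The
set $G$ is invariant under all $R(\theta)$. So, for each $X$, we have
$R(\theta)X\notin\Delta$ for almost every $\theta$. Each $R(\theta)$ preserves
Lebesgue measure, and Tonelli's theorem gives
\[\vol\Delta=\int_{\TT^d}\int_{\RR^N}\mathbf 1_\Delta(R(\theta)X)\,dX\,d\theta
=0.\]

Let $W_0$ be the set of inputs on which \Loop\ does not terminate. Then
$W=\bigcup_{n\ge0}A^{-n}W_0$. As $A$ is invertible, $W_0$ is null if and only
if $W$ is null, that is, if and only if $G$ is null. A semi-algebraic set is
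null exactly when its interior is empty, and this is decidable. \qed
\end{proof}

\begin{example}
The loop ${\tt Q}_{k,l}$ of Example \ref{ex:one} terminates on almost every
input if and only if $k\le2l$.
\end{example}

\section{Wild Matrices}

The algorithms in \cite{XZ,FHG}, like ours, express termination by a
first-order formula over the reals. We now determine the matrices for which
such a formula exists uniformly in the parameters of the loop condition. We
use the following theorem, which goes back to Khintchine.

\begin{lemma}{\rm\cite[Chapter V]{Cas}}\label{le:khin}
For every real $\beta$ there are $\theta_0\in\RR$ and $c_0>0$ such that
$n\|\theta_0+n\beta\|\ge c_0$ for all integers $n\ge1$.
\end{lemma}

\begin{theorem}\label{th:wild}
For a rational matrix $A$, the following are equivalent.
\begin{enumerate}
\item $A$ is tame.
\item For every semi-algebraic family $(S_y)$ of loop conditions, the set of
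$y$ for which the loop with condition $S_y$ and update $A$ is terminating is
semi-algebraic.
\end{enumerate}
Moreover, for every wild $A$ there are both a terminating and a nonterminating
loop \Loop\ with update $A$ and $\sigma=1$.
\end{theorem}

\begin{proof}
$(1\Rightarrow2)$ Adjoin $y$ as program variables which are never changed. The
new matrix is tame, and its rotations $R(\theta)$ fix $y$. By Lemmas
\ref{le:exp} and \ref{le:point}, the loop with condition $S_y$ is
nonterminating exactly when $s(X,y)=\infty$ for some $X\in V$. This is a
semi-algebraic condition on $y$.

$(2\Rightarrow1)$ Let $A$ be wild. It has an eigenvalue
$\lambda=|\lambda|e(\beta)\neq0$ with $\beta$ irrational, and an eigenvalue
$\mu\ne0$ with a Jordan block of size at least two. So there are nonzero
complex linear forms $\ell,\ell_0,\ell_1$ with algebraic coefficients such
that
\[\ell(AX)=\lambda\ell(X),\quad\ell_0(AX)=\mu\ell_0(X),\quad
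\ell_1(AX)=\mu\bigl(\ell_1(X)+\ell_0(X)\bigr).\]
On the invariant set $U=\{X\in\RR^N:\ell(X)\ell_0(X)\ne0\}$, define the
semi-algebraic functions $z=\ell/|\ell|$ and
$\chi=\operatorname{Re}(\ell_1/\ell_0)$. They satisfy
\[z(AX)=e(\beta)z(X),\qquad\chi(AX)=\chi(X)+1.\]

Every $\zeta$ on the unit circle is a value of $z$ on $U$. Indeed,
$\ell(\RR^N)=\mathbb C$ because $\lambda$ is not real. So $\ell/|\ell|=\zeta$
holds on an open half of the hyperplane $\operatorname{Im}(\ell/\zeta)=0$. If
$\ell_0$ vanished there, it would be a multiple of
$\operatorname{Im}(\ell/\zeta)$. That form combines $\ell$ and $\bar\ell$ with
nonzero coefficients, so it is not a left eigenvector of $A$, whereas $\ell_0$
is one.

Take $\theta_0$ and $c_0$ from Lemma \ref{le:khin}. Fix a rational
$c\in(0,c_0)$ and an integer $J\ge100/c$. For $y=e(\varphi)$ on the unit
circle, put
\[S_y=\{X\in U:\ \chi(X)\,|z(X)-y^j|>c\ \text{ for }j=1,\ldots,J\}.\]
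If $X\in U$ and $z(X)=e(\theta)$, then $A^nX\in S_y$ means that
\begin{equation}\label{eq:guard}
(n+\chi(X))\,|e(\theta+n\beta-j\varphi)-1|>c\quad\text{for }j=1,\ldots,J.
\end{equation}
We use the bounds $4\|\xi\|\le|e(\xi)-1|\le2\pi\|\xi\|$.

Suppose first that $\varphi=k\beta$ with $k\in\ZZ$. Choose $X\in U$ with
$z(X)=e(\theta_0)$. For large $n$, the left side of (\ref{eq:guard}) is at
least $4c_0(n+\chi(X))/(n-jk)>c$. So the loop is nonterminating. These values
of $y$ are dense in the circle.

Next, for an integer $T$, let $O_T$ be the set of $\varphi$ for which there
are a convergent denominator $q\ge T$ of $\beta$ and an integer $k$ with
\[|k|\le\frac q{2J},\qquad
\Bigl\|\varphi-k\beta-\frac4{Jq}\Bigr\|<\frac1{J^2q}.\]
This set is open. It is dense, because its closure contains every $k\beta$. By
Baire's theorem, $\bigcap_TO_T$ is dense. Take $\varphi$ in this intersection
and any $X\in U$, say with $z(X)=e(\theta)$. Choose $q$ and $k$ as above, with
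$q$ large and $q\ge2|\chi(X)|$. By (C1), there is $n'\in[q,2q)$ such that
$\theta+n'\beta$ lies in $[0,4/q]$ modulo $1$. This point is within $4/(Jq)$
of $4j/(Jq)$ for some $j\in\{1,\ldots,J\}$. Put $n=n'+jk$. Then
\[q/2\le n\le5q/2,\qquad\|\theta+n\beta-j\varphi\|\le5/(Jq).\]
So the left side of (\ref{eq:guard}) is at most $30\pi/J<c$. Inputs outside
$U$ fail the condition at once. Thus the loop is terminating for a dense set
of $y$.

A semi-algebraic subset of the circle is a finite union of points and arcs. It
cannot be dense and have a dense complement. Hence statement 2 fails.

It remains to prove the last assertion. The set $V\cap U$ is nonempty, since
it contains $A^NU$. On it, $R(\theta)$ preserves $\chi$ and multiplies $z$ by
$e(k_\lambda\cdot\theta)$, where $k_\lambda\ne0$. For the condition $S_y$ with
any constant $c>0$, this gives $m(X,n)\asymp1/n$ on $V\cap U$, while
$m(X,n)=1$ on $V\setminus U$. So $\sigma=1$. We saw that the loop with $y=1$
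is nonterminating. If its constant $c$ is replaced by $100$, it becomes
terminating. Indeed, for large $q$, (C1) gives an $n\in[q,2q)$ at which the
left side of (\ref{eq:guard}) is at most $3q\cdot4\pi/q<100$. \qed
\end{proof}

\begin{remark}
Keep $y=1$ and let the rational number $c>0$ vary. By (\ref{eq:guard}), the
loop is nonterminating for $c<c^*$ and terminating for $c>c^*$, where
\[c^*=2\pi\sup_\theta\ \liminf_{n\to\infty}\ n\|\theta+n\beta\|.\]
So a decision procedure for the case $\sigma=1$, even for one fixed wild
matrix, would compute this inhomogeneous approximation constant of $\beta$ to
any precision.
\end{remark}

\section{Conclusion}

We have replaced the assumption on minima in \cite{XZ} by a computable
exponent. It settles termination of \Loop\ unless it lies in $(\kappa,1]$. This
never happens for a tame matrix, so termination is decidable for all
semi-algebraic conditions when the update is diagonalizable or has at most
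three variables. For invertible updates that are tame or have $d=1$, the same
method decides termination on almost every input. For every wild matrix, both
answers occur at exponent $1$, and there is a family of conditions for which
termination is not semi-algebraic in the parameters. When $d=1$, we do not
know whether the bound $3/4$ can be replaced by every number less than $1$.

\end{document}
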